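\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\AP}{\mathsf{AP}}
\newcommand{\Leak}{\mathsf{Leak}}
\newcommand{\ALeak}{\mathsf{ALeak}}
\newcommand{\Live}{\mathsf{Live}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\keep}{\mathrm{keep}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\QIF}{\varphi_{\mathit{QIF}}}
\newcommand{\eps}{\varepsilon}

\title{An Approximate Subset Construction for\\ Quantitative Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HyperCTL expresses that a system leaks at most $n$ bits by forbidding
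$2^n+1$ paths with the same public input and pairwise different outputs. We
ask how much of this exponential cost a model checker has to pay. For
explicitly given finite Kripke structures with synchronous observations, and
$n$ in unary, the exact problem is coNEXPTIME-complete, already for
deterministic systems with one public, one secret and one output bit per step.
Nevertheless, the leakage of any such structure can be computed to within
$\eps$ bits in space polynomial in its size and in $1/\eps$. The algorithm
rests on an approximate subset construction: a deterministic automaton of
singly exponential size that counts the outputs of a letter-to-letter
transducer, up to $2^n$, within a factor $2^\eps$ on inputs of every length.
Exact counting can require doubly exponential size. Approximating the leakage
is PSPACE-hard even if the number of bits may be off by a small power of the
size of the structure.
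\end{abstract}

\section{Introduction}

Many systems have to reveal something about their secrets in order to be
useful, and the task of verification is then to bound the amount. For a
deterministic system with a uniformly distributed secret, the min-entropy
leakage is the logarithm of the number of outputs an observer may
see~\cite{Smith}. When Finkbeiner, Rabe and S\'anchez introduced the logic
HyperCTL, now known as HyperCTL*, they used this fact to express a bound of
$n$ bits on the leakage of a reactive system~\cite[Section~5.4]{FRS}:
\[
\QIF(n)\;=\;\neg\exists\pi_0.\dots\exists\pi_{2^n}.\;
\bigwedge_i \pi_i=_I\pi_0\;\wedge\;\bigwedge_{i\neq j}\pi_i\neq_O\pi_j .
\]
Here $\pi=_I\pi'$ says that two paths always agree on the public inputs, and
$\pi\neq_O\pi'$ that they differ in some output. The authors refer to Yasuoka
and Terauchi~\cite{YT} for the fact that such a formulation needs
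exponentially many paths. Their model checking algorithm follows all these
paths simultaneously and therefore uses space exponential in~$n$.

A lower bound on the number of paths in the formula is, however, not a lower
bound for the verifier, which might replace the paths by a few counters of $n$
bits. Counters suffice if one counts the \emph{runs} of an
automaton~\cite{ChanIbarra}. The difficulty with \emph{outputs} is that many
runs can share an output, and the pattern of overlaps depends on the whole
history of the input.

In this paper we ask how much of the exponential cost is inherent, and whether
it remains if we only want to know the leakage up to a fraction of a bit. We
consider finite Kripke structures $K$ that are given explicitly, and we write
$n$ in unary. The answer depends on the precision.

\begin{itemize}
\item Deciding $K\models\QIF(n)$ is coNEXPTIME-complete
  (Theorem~\ref{thm:exact}). Thus no exact method works in space polynomial
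  in $|K|$ and $n$, unless PSPACE${}={}$NEXPTIME.
\item The leakage can be computed deterministically to within $\eps$ bits in
  space polynomial in $|K|$ and $1/\eps$ (Theorem~\ref{thm:leak}).
\item Much coarser estimates are no easier: for some $\gamma>0$, it is
  PSPACE-hard to tell $n+1$ bits from at most $n/|K|^\gamma$ bits
  (Theorem~\ref{thm:gap}).
\end{itemize}

The approximation algorithm comes from a general result on automata
(Theorem~\ref{thm:sketch}). It replaces the exponentially many output
histories by polynomially many weighted representatives, chosen
deterministically and in one pass over the input. The representatives may be
reselected arbitrarily often, yet the error does not grow with the length of
the input. This lets us maximize or minimize the estimate over all infinite
inputs by an emptiness test.

Section~\ref{sec:leakage} defines the problem and Section~\ref{sec:related}
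compares it with earlier work. The main results are in Section~\ref{sec:mc}.
Section~\ref{sec:apps} treats deniability and adaptive attackers, and
Section~\ref{sec:concl} lists open problems. Two constructions are deferred to
the appendix.

\section{Leakage}\label{sec:leakage}

We first recast $\QIF$ as a counting problem for transducers. Logarithms are
binary. We write $u[0,t)$ for the prefix of $u$ of length $t$ and
$u[t,\infty)$ for the rest. Throughout, $n$ and $1/\eps$ are positive
integers. A number $x$ is \emph{within a factor $2^\eps$} of $y$ if
$2^{-\eps}y\le x\le 2^{\eps}y$.

\subsection{Preliminaries: Kripke structures and transducers}

A \emph{Kripke structure} $K=(S,s_0,\delta,\AP,L)$ has a finite set $S$ of
states, an initial state $s_0$, nonempty successor sets
$\delta(s)\subseteq S$ and labels $L(s)\subseteq\AP$. It comes with disjoint
sets $I,O\subseteq\AP$ of public inputs and outputs, and $|K|$ is the size of
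its explicit description. We call $K$ \emph{input-enabled} if every state has
a successor for every valuation of $I$. In a \emph{binary deterministic
system}, $\AP=\{\mathsf{pub},\mathsf{sec},\mathsf{out}\}$,
$I=\{\mathsf{pub}\}$, $O=\{\mathsf{out}\}$, and every state has exactly one
successor for each valuation of $\mathsf{pub}$ and $\mathsf{sec}$.

A (letter-to-letter) \emph{transducer} $A=(Q,Q_0,\Sigma,\Gamma,\Delta,F)$ is a
nondeterministic B\"uchi automaton with initial states $Q_0\ne\emptyset$,
accepting states $F$, and transitions
$\Delta\subseteq Q\times\Sigma\times\Gamma\times Q$, each of which reads an
input letter and writes an output letter. We put $N=|Q|$. The size $|A|$
includes the sizes of the alphabets. For $P,R\subseteq Q$ we define:
\begin{itemize}
\item $\post(P,a,o)=\{q'\mid (q,a,o,q')\in\Delta\text{ for some }q\in P\}$;
\item for $u\in\Sigma^*$, $c(P,u,R)$ is the number of distinct outputs of runs
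  on $u$ that start in $P$ and end in $R$;
\item for $u\in\Sigma^\omega$, $c(u)\in\mathbb N\cup\{\infty\}$ is the number
  of distinct outputs of accepting runs on $u$ that start in $Q_0$;
\item for $u\in\Sigma^\omega$, $\Live(u)$ is the set of states from which
  there is an accepting run on $u$.
\end{itemize}

\begin{lemma}\label{lem:prefix}
For every $u\in\Sigma^\omega$ we have
$c(u)=\sup_t\, c\big(Q_0,\,u[0,t),\,\Live(u[t,\infty))\big)$.
\end{lemma}

\begin{proof}
The $t$-th term counts the prefixes of length $t$ of the words counted by
$c(u)$. Finitely many distinct infinite words have distinct prefixes of every
sufficiently large length.
\end{proof}

\subsection{The bounding problem}

The transducer $A_K$ has states $S$, all accepting, the initial state $s_0$,
and a transition $(s,\,L(s')\cap I,\,L(s')\cap O,\,s')$ for each
$s'\in\delta(s)$. Its alphabets consist of the valuations that occur in $K$.
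It ignores position $0$, on which all paths from $s_0$ agree.

\begin{definition}[Leakage]
$\Leak(K)=\log\sup_{u\in\Sigma^\omega}c(u)$, where $c$ refers to $A_K$.
\end{definition}

Thus $K\models\QIF(n)$ iff $\Leak(K)\le n$, and this is all we need from the
semantics of HyperCTL. The \emph{bounding problem} is to decide this, given
$K$ and $n$ in unary.

\subsection{An example}\label{sec:example}

The \emph{list transducer} of width $m$ reads words
$\#x_1\#x_2\cdots\#x_k\,\$\,y$ with $x_i,y\in\{0,1\}^m$. A run selects an
entry $x_i$ and writes $1$ on the preceding $\#$. It writes $0$ everywhere
else. The run stores one bit of $x_i$ together with its index, skips to $\$$,
counts down to the same index in $y$, and enters an absorbing state $f$ if the
two bits differ. This takes $O(m)$ states, and
\[
c\big(Q_0,\ \#x_1\cdots\#x_k\$y,\ \{f\}\big)=|\{i\mid x_i\neq y\}| .
\]
If the entries are distinct, the count is $k-1$ or $k$ according to whether
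$y$ occurs in the list. So the exact number of outputs depends on a table that
can be exponentially larger than the transducer, while a good estimate does
not depend on the contents of the table at all.

\section{Related Problems}\label{sec:related}

\subsection{Quantitative Hyperproperties}

The closest work is that of Finkbeiner, Hahn and Torfah~\cite{FHT}, who
replace the $2^n+1$ quantifiers by a counting operator. For their algorithm
they report space logarithmic in the bound $2^n$ and polynomial in the size of
the system. Theorem~\ref{thm:exact} shows that no exact algorithm can combine
these into a single bound polynomial in $n$ and $|K|$, unless
PSPACE${}={}$NEXPTIME. Theorem~\ref{thm:extrema} achieves such a bound with
an error of $\eps$ bits.

The complexity results for bounding problems in~\cite{YT,CCH} concern Boolean
programs that receive their input at the start. In our setting the state space
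is explicit, and the difficulty comes from the unbounded stream of public
inputs. Mestel~\cite{Mestel} studies interactive systems and classifies the
asymptotic growth of their leakage over time.

\subsection{Valuedness and Ambiguity}

The largest number of outputs of a transducer on one input is its
\emph{valuedness}. On finite words, whether the valuedness is at most $k$ can
be decided in polynomial time for each fixed $k$~\cite{GurariIbarra}. With $k$
as part of the input, the corresponding question for the number of accepting
runs is PSPACE-complete~\cite{ChanIbarra}. We use the following consequence of
Weber's bounds~\cite{Weber}, and only in Theorem~\ref{thm:leak}.

\begin{theorem}[Weber]\label{thm:weber}
There is a polynomial $p$ such that, for every transducer $A$ and every
$R\subseteq Q$, the value $\sup_{u\in\Sigma^*}c(Q_0,u,R)$ is either infinite
or at most $2^{p(|A|)}$.
\end{theorem}

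\subsection{Approximate Counting}

On one fixed finite input, the outputs form the language of a nondeterministic
automaton. Arenas, Croquevielle, Jayaram and Riveros~\cite{ACJR} gave a fully
polynomial randomized scheme for counting such words. The scheme of Meel and
de~Colnet~\cite{MdC} pushes samples along the transitions and thins them out,
as our construction does. The bounds for these schemes grow polynomially with
the length of the word. Here the relevant inputs can be exponentially long or
infinite, and we need one estimator that is correct on all of them.

Two ingredients of our estimator are known in other settings. Coverage
functions can be sparsified by sampling~\cite{Sketching}, and streaming
summaries commonly keep levels of items, halving a level while doubling its
weights~\cite{MP,Mergeable}. In our setting the items go on to split or die
according to inputs that have not been read yet, so an error that is small now
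could dominate later. We therefore halve only groups of items whose
contribution can be preserved, up to a small relative error, under every
continuation of the input.

\section{Model Checking and Approximation}\label{sec:mc}

\subsection{Exact Model Checking}

Our lower bounds are easiest to describe with runs that may stop at any time.
Let $0\in\Gamma$. A \emph{signal} of $u\in\Sigma^\omega$ is a word
$v0^\omega$, where $v$ is the output of a finite, possibly empty, run from
$Q_0$ on a prefix of $u$. The following encoding is proved in
Appendix~\ref{app:binary}.

\begin{lemma}\label{lem:binary}
From a transducer with $0\in\Gamma$ one can compute in polynomial time a
binary deterministic system $K$ such that $2^{\Leak(K)}$ is the supremum, over
$u\in\Sigma^\omega$, of the number of signals of $u$.
\end{lemma}

To use the table of Section~\ref{sec:example} in a reduction, we must prevent
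the input from listing an entry twice. For this we use a \emph{counter} $C_m$,
a nondeterministic automaton over the letters $0,\dots,m$. Its states are the
pairs $(i,b)$ with $0\le i\le m$ and $b\in\{0,1\}$, read as ``bit $i$ has
value $b$'', and its initial state is $(m,1)$. Its transitions on the letter
$r$ are
\[
(i,b)\to(i,b)\ \text{ for } i>r,\qquad
(r,1)\to(r,0),\qquad
(r,1)\to(i,1)\ \text{ for } i<r .
\]
A transition of the last two kinds is said to \emph{fire}. A position of an
input word is \emph{active} if some run fires there. For $0\le x<2^m$, let
$\code(x)$ consist of the $m+1$ pairs $(i,b)$ such that bit $i$ of $x$ is $b$.

\begin{lemma}\label{lem:counter}
After each active position, the set of reachable states of $C_m$ is
$\code(x)$ for some $x<2^m$, called the address of the position. Along every
word the addresses strictly decrease, and at most $2^m-1$ active positions
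carry a letter $r<m$. There is a word of length $2^m$ in which all positions
are active and all letters but the first are less than $m$.
\end{lemma}

\begin{proof}
By induction, the reachable set has the form $\{(i,b_i)\mid j\le i\le m\}$
with $0\le j\le m+1$. Give it the value $\sum_{i\ge j}b_i2^i$, which is
initially $2^m$. Consider a letter $r$. If $(r,1)$ is not in the set, the
position is not active, the pairs with $i\le r$ disappear, and the value does
not increase. Otherwise the position is active and $j\le r$. The bits above
$r$ are kept, bit $r$ becomes $0$, and all lower bits become $1$. The result
is $\code(x)$ for some $x$ smaller than the old value. If $r<m$, then
$x\ne 2^m-1$, since bit $r$ of $x$ is $0$. Finally, if $r$ is always the
lowest bit that is set in the current value, each step decreases the value by
exactly one.
\end{proof}

\begin{theorem}\label{thm:exact}
The bounding problem is coNEXPTIME-complete. Hardness holds already for binary
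deterministic systems with $\Leak(K)\le\log(2^n+1)$.
\end{theorem}

\begin{proof}
For the upper bound, consider $A_K$ and let $k=2^n+1$. Call $R\subseteq S$
\emph{viable} if $R\subseteq\Live(w)$ for some $w\in\Sigma^\omega$. This is an
emptiness question for a product of $|R|$ automata and can be decided in
exponential time. By Lemma~\ref{lem:prefix}, $\Leak(K)>n$ iff there are a
viable $R$, a finite word $u$, and $k$ runs on $u$ from $s_0$ to $R$ with
distinct outputs.

Some set of at most $k-1$ positions already distinguishes these outputs: as
long as two outputs agree on the chosen positions, add a position where they
differ, which increases the number of classes. Write
$u=u_0a_1u_1\cdots a_ju_j$, with the letters $a_i$ at the chosen positions.
Each word induces a relation on $S$, consisting of the pairs of states
connected by a run on it. Replace each $u_i$ by a shortest word with the same
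relation. The prefixes of such a word induce distinct relations, so its length
is less than $2^{N^2}$. The $k$ runs can be rerouted through the new words
while keeping their transitions on the letters $a_i$ and their last states.
Their outputs remain distinct. It therefore suffices to guess $R$, a word of
length at most $k2^{N^2}$, and $k$ runs on it.

For the lower bound we use succinct 3-colourability, which is
NEXPTIME-complete~\cite{PY}. An instance is a Boolean circuit $G$ with $2\ell$
inputs and $g$ gates of fan-in at most two. It asks for a map
$\alpha:\{0,1\}^\ell\to\{1,2,3\}$ with $\alpha(x_1)\ne\alpha(x_2)$ whenever
$G(x_1,x_2)=1$. Put $m=2\ell+g$ and $n=\ell+m+1$. We identify addresses with
bit strings and write $y\in\{0,1\}^m$ as $(y_1,y_2,z)$ with
$y_1,y_2\in\{0,1\}^\ell$. We say that $y$ \emph{describes an edge} if $z$
lists the values of the gates on the input $(y_1,y_2)$ and the output gate has
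value~$1$.

Let $\alpha$ be a colour and $\beta=(\beta_1,\beta_2)$ a pair of distinct
colours. We call $(x,\alpha)$ and $(y,\beta)$ \emph{compatible} if
\begin{enumerate}
\item[(a)] $y$ does not describe an edge, or
\item[(b)] $x\neq y_i$ for each $i\in\{1,2\}$ with $\alpha\ne\beta_i$.
\end{enumerate}
Case (a) holds iff at most three bits of $y$ exhibit an inconsistent gate or
the output $0$. Case (b) holds iff, for each relevant $i$, some bit of $x$
differs from the corresponding bit of $y_i$. We call two states of $C_\ell$
and three states of $C_m$, read as assertions about $x$ and $y$, a
\emph{certificate} for $(\alpha,\beta)$ if they include such a witness for (a)
or (b). Then $(x,\alpha)$ and $(y,\beta)$ are compatible iff
$\code(x)^2\times\code(y)^3$ contains a certificate for $(\alpha,\beta)$.

We build a transducer with $\Gamma=\{0,1,2\}$. Its input letters are
\emph{vertex letters} $(r,\alpha)$ with $0\le r\le\ell$, a separator $\#$, and
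\emph{edge letters} $(r,\beta)$ with $0\le r\le m$. A run has three phases. It
writes $0$ unless stated otherwise, and it has no transitions other than the
following.
\begin{enumerate}
\item On vertex letters, it simulates three independent runs of $C_\ell$. When
  the first of them fires on a letter $(r,\alpha)$, it may write $1$ and enter
  phase 2, storing $\alpha$ and the new states of the other two runs.
\item It skips vertex letters, and enters phase 3 on $\#$.
\item On edge letters, it simulates four independent runs of $C_m$, started at
  the separator. When the first of them fires on a letter $(r,\beta)$, it has
  two further options. It may write $1$ and stop, provided the two stored
  states and the new states of the other three runs form a certificate for
  $(\alpha,\beta)$. It may write $2$ and stop, provided $r<m$.
\end{enumerate}
A state holds at most six counter states and a colour, so the transducer can
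be built in polynomial time.

Fix an infinite input. Let $X$ be the set of addresses in its maximal initial
block of vertex letters. If this block is followed by $\#$, let $Y$ be the set
of addresses in the maximal block of edge letters that comes next; otherwise
let $Y=\emptyset$. By Lemma~\ref{lem:counter}, each address occurs at most
once in its block. The input thus assigns a colour $\alpha(x)$ to each
$x\in X$ and a pair $\beta(y)$ to each $y\in Y$. Let $Y'\subseteq Y$ contain
the addresses whose letter has $r<m$.

Since the simulated runs are independent, the states stored at the position of
$x$ range over exactly $\code(x)^2$, and the states tested at the position of
$y$ range over exactly $\code(y)^3$. Hence the signals are $0^\omega$, one
signal for each $x\in X$, one for each compatible pair in $X\times Y$, and one
for each pair in $X\times Y'$. All of these are distinct. Their number is at
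most
\[
1+2^\ell+2^{\ell+m}+2^\ell(2^m-1)\;=\;2^n+1 .
\]
If equality holds, then $X$ and $Y$ contain all addresses and all pairs are
compatible. For $y$ describing an edge, compatibility with $x=y_1$ and with
$x=y_2$ gives $\alpha(y_1)=\beta_1(y)\ne\beta_2(y)=\alpha(y_2)$, so $\alpha$
is a 3-colouring. Conversely, let $\alpha$ be a 3-colouring. Use the words
from the last part of Lemma~\ref{lem:counter} for the two blocks, and colour
the vertex letters by $\alpha$. Let $\beta(y)=(\alpha(y_1),\alpha(y_2))$ if
$y$ describes an edge, and $\beta(y)=(1,2)$ otherwise. Every infinite
extension of this input has $2^n+1$ signals. So the system given by
Lemma~\ref{lem:binary} violates $\QIF(n)$ iff the graph is 3-colourable.
\end{proof}

\subsection{The Approximate Subset Construction}

To count outputs exactly, one can keep, for each output produced so far, the
set of states that it leads to. We show how to compress this information. A
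\emph{family} is a finite multiset of nonempty subsets of $Q$. For a family
$B$ and $T\subseteq Q$, let $\hit(B,T)$ be the number of members of $B$ that
intersect $T$, counted with multiplicity.

\begin{lemma}[Thinning]\label{lem:thin}
Let $0<\eta<1$ and $d=\lceil 2(N+1)/\eta^2\rceil$. Every family $B$ has a
partition $B=B^{\keep}\uplus D$ and a subfamily $B^{\up}\subseteq D$ such that
$|B^{\keep}|\le Nd$ and, for all $T\subseteq Q$,
\begin{equation}\label{eq:thin}
(1-\eta)\,\hit(D,T)\;\le\;2\,\hit(B^{\up},T)\;\le\;(1+\eta)\,\hit(D,T).
\end{equation}
\end{lemma}

\begin{proof}
Start with $D=B$. While some state lies in at least one but fewer than $d$
members of $D$, move these members to $B^{\keep}$. Each state is treated at
most once, so $|B^{\keep}|\le Nd$. At the end, $\hit(D,T)$ is either $0$ or at
least $d$, for every $T$.

Now put each member of $D$ into $B^{\up}$ independently with probability
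$1/2$. If $\hit(D,T)=0$, then \eqref{eq:thin} holds. If $\hit(D,T)=h\ge d$,
then by Hoeffding's inequality \eqref{eq:thin} fails with probability at most
$2e^{-\eta^2h/2}\le 2e^{-(N+1)}$. There are $2^N$ sets $T$, and
$2^{N+1}e^{-(N+1)}<1$, so some choice works for all of them.
\end{proof}

For rational $\eta$, a suitable $B^{\up}$ can be found deterministically in
polynomial space, by enumerating the subfamilies and the sets $T$. We always
take the first one found. Note that the error in \eqref{eq:thin} is relative
to the part $D$ that is \emph{removed}. This is what keeps the errors of
repeated thinning from adding up.

\begin{theorem}\label{thm:sketch}
For every transducer $A$ and all $n$ and $\eps$, there is a deterministic
automaton over $\Sigma$, whose states are strings of $O(n^3N^3/\eps^2)$ bits,
and a function $E$ with values in $\{0,\dots,2^n\}$, with the following
property. If $\sigma$ is the state reached on $u\in\Sigma^*$, then for every
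$R\subseteq Q$,
\[
E(\sigma,R)\ \text{ is within a factor $2^\eps$ of }\
\min\{c(Q_0,u,R),\,2^n\}.
\]
The function $E$ is monotone in $R$. The initial state, the transitions and
$E$ are computable in space polynomial in $|A|$, $n$ and $1/\eps$.
\end{theorem}

\begin{proof}
Let $\eta=\eps/(2n)$, and let $d=O(Nn^2/\eps^2)$ be as in
Lemma~\ref{lem:thin}. For a family $B$ and $a\in\Sigma$, the family $B\cdot a$
contains one copy of $\post(P,a,o)$ for each member $P$ of $B$ and each
$o\in\Gamma$ for which this set is nonempty.

We first describe a process on tuples of families $(B_0,\dots,B_n)$. A member
of $B_j$ stands for $2^j$ outputs. Initially $B_0=\{Q_0\}$ and the other
families are empty. On a letter $a$, the process does the following.
\begin{enumerate}
\item It replaces each $B_j$ by $B_j\cdot a$.
\item For $j=0,\dots,n-1$ in this order, it applies Lemma~\ref{lem:thin} to
  $B_j$, adds $B_j^{\up}$ to $B_{j+1}$, and replaces $B_j$ by $B_j^{\keep}$.
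\end{enumerate}
Fix $u\in\Sigma^*$ and $R\subseteq Q$. Let $c=c(Q_0,u,R)$, and let
$W=\sum_{j=0}^n2^j\,\hit(B_j,R)$, evaluated after reading $u$. We claim that
\begin{equation}\label{eq:main}
(1-\eta)^n\,c\;\le\;W\;\le\;(1+\eta)^n\,c .
\end{equation}

For $w\in\Sigma^*$ put $g_w(B)=\sum_{P\in B}c(P,w,R)$. This is additive in
$B$. Sorting outputs by their first letter gives
\begin{equation}\label{eq:step}
g_{aw}(B)=g_w(B\cdot a).
\end{equation}
For $v\in\Gamma^{|w|}$, let $T_v$ be the set of states from which some run on
$w$ with output $v$ ends in $R$. The word $v$ is counted in $c(P,w,R)$ iff $P$
intersects $T_v$. Hence $g_w(B)=\sum_v\hit(B,T_v)$. Summing \eqref{eq:thin}
over $v$, we see that every application of Lemma~\ref{lem:thin} satisfies
\begin{equation}\label{eq:future}
(1-\eta)\,g_w(D)\;\le\;2\,g_w(B^{\up})\;\le\;(1+\eta)\,g_w(D).
\end{equation}

At each moment let $w$ be the unread part of $u$, where a letter counts as
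read once step 1 has been carried out for it. Consider the two potentials
\[
\Phi^{+}=\sum_{j=0}^n\Big(\frac{2}{1+\eta}\Big)^{j}g_w(B_j),
\qquad
\Phi^{-}=\sum_{j=0}^n\Big(\frac{2}{1-\eta}\Big)^{j}g_w(B_j).
\]
Initially both equal $c$. By \eqref{eq:step}, step 1 changes neither. Thinning
$B_j$ removes $D$ from level $j$ and adds $B_j^{\up}$ to level $j+1$, which
changes $\Phi^{\pm}$ by
\[
\Big(\frac{2}{1\pm\eta}\Big)^{j}
\Big(\frac{2\,g_w(B_j^{\up})}{1\pm\eta}-g_w(D)\Big).
\]
By \eqref{eq:future}, $\Phi^+$ never increases and $\Phi^-$ never decreases.
At the end $w$ is empty, so $g_w(B_j)=\hit(B_j,R)$ and
\[
(1+\eta)^{-n}W\;\le\;\Phi^+\;\le\;c\;\le\;\Phi^-\;\le\;(1-\eta)^{-n}W .
\]
This proves \eqref{eq:main}. Since $0<\eps\le1$, we have
$(1+\eta)^n\le e^{\eps/2}\le2^\eps$ and
$(1-\eta)^n\ge1-\eps/2\ge2^{-\eps}$. Therefore $\min\{W,2^n\}$ is within a
factor $2^\eps$ of $\min\{c,2^n\}$. It is also monotone in $R$.

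It remains to make the process finite-state. After each letter, the families
$B_0,\dots,B_{n-1}$ have at most $Nd$ members each. The family $B_n$ is
unbounded, but it does not influence the others, and we only need the union
$U$ of its members. Indeed, if $U$ intersects $R$, then $\min\{W,2^n\}=2^n$,
and otherwise $B_n$ contributes nothing to $W$. Step 1 replaces $U$ by
$\bigcup_o\post(U,a,o)$, and step 2 adds the states that occur in
$B_{n-1}^{\up}$.

We take $\sigma=(B_0,\dots,B_{n-1},U)$ as the state and put
$E(\sigma,R)=\min\{W,2^n\}$. A state consists of at most $nNd+1$ subsets of
$Q$, which gives the bound on its length. During a transition, each family to
be thinned has at most $nNd\,|\Gamma|$ members, so polynomial space suffices.
\end{proof}

\subsection{Approximation in Polynomial Space}

The estimator is a finite automaton, so we can optimize over infinite inputs
with the usual automata-theoretic tools.

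\begin{theorem}\label{thm:extrema}
Let $A$ be a transducer and $M$ a B\"uchi automaton over $\Sigma$ with
nonempty language. The maximum and the minimum of $\min\{c(u),2^n\}$ over the
words $u$ accepted by $M$ can both be computed within a factor $2^\eps$,
deterministically and in space polynomial in $|A|$, $|M|$, $n$ and $1/\eps$.
\end{theorem}

\begin{proof}
For $u\in\Sigma^\omega$, let $\sigma_t$ be the state of the automaton of
Theorem~\ref{thm:sketch} after $u[0,t)$, and put
\[
\widehat E(u)=\max_t\,E\big(\sigma_t,\Live(u[t,\infty))\big).
\]
By Lemma~\ref{lem:prefix} and Theorem~\ref{thm:sketch}, $\widehat E(u)$ is
within a factor $2^\eps$ of $\min\{c(u),2^n\}$. We compute the extrema of
$\widehat E$ exactly. For each $k\in\{0,\dots,2^n\}$ we construct B\"uchi
automata for the conditions $\widehat E(u)\ge k$ and $\widehat E(u)\le k$.

By monotonicity, $\widehat E(u)\ge k$ iff there are $t$ and
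$R\subseteq\Live(u[t,\infty))$ with $E(\sigma_t,R)\ge k$. The first automaton
computes $\sigma_t$ and at some point guesses $R$ with $E(\sigma_t,R)\ge k$.
It then simulates one run of $A$ from each state of $R$, and checks in
round-robin fashion that all these runs are accepting.

Likewise, $\widehat E(u)\le k$ iff there are sets
$R_t\supseteq\Live(u[t,\infty))$ with $E(\sigma_t,R_t)\le k$ for all $t$. The
second automaton guesses the sets $R_t$ and checks these inequalities. To
check the inclusions, view $u$ together with $R_0R_1\cdots$ as a word over
$\Sigma\times2^Q$. The words that violate some inclusion are accepted by a
B\"uchi automaton with $N+1$ states, which waits until some time $t$ and then
simulates $A$ from a state outside $R_t$. We run its complement, obtained by
the rank-based construction of Kupferman and Vardi~\cite{KV}. The states of
the complement have $O(N\log(N+1))$ bits, and a transition on a given letter
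can be checked in polynomial time.

Both automata have states of polynomial length, and their transitions can be
checked in polynomial space. Nonemptiness of their products with $M$ is
decided by guessing an accepting lasso, and hence in deterministic polynomial
space by Savitch's theorem. We try all values of $k$, reusing the space.
\end{proof}

\begin{theorem}\label{thm:leak}
There is a deterministic algorithm that, given $K$ and $\eps$, decides whether
$\Leak(K)$ is finite and, if so, computes it with additive error at most
$\eps$. It uses space polynomial in $|K|$ and $1/\eps$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prefix}, $2^{\Leak(K)}$ is the largest of the values
$\sup_{u\in\Sigma^*}c(\{s_0\},u,R)$, where $R$ ranges over the sets
$\Live(w)$ with $w\in\Sigma^\omega$. By Theorem~\ref{thm:weber}, $\Leak(K)$ is
therefore infinite or at most $b=\lceil p(|A_K|)\rceil$. Apply
Theorem~\ref{thm:extrema} to $A_K$ and the language $\Sigma^\omega$, with
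$n=b+2$ and precision $\eps/2$. If the leakage is infinite, the logarithm of
the estimated maximum is at least $b+3/2$. Otherwise it is at most $b+1/2$ and
differs from $\Leak(K)$ by at most $\eps/2$, and we round it with error at
most $\eps/2$.
\end{proof}

The matching lower bound tolerates a far larger error. Its proof is in
Appendix~\ref{app:gap}.

\begin{theorem}\label{thm:gap}
There is a constant $\gamma>0$ such that it is PSPACE-hard to distinguish,
given a binary deterministic system $K$ and $n$ in unary, between
$\Leak(K)=n+1$ and $\Leak(K)\le n/|K|^\gamma$.
\end{theorem}

\paragraph{A Remark on Precision.}
Since $\log(2^n+1)\ge n+2^{-n}$, Theorem~\ref{thm:exact} shows that $1/\eps$
cannot be replaced by $\log(1/\eps)$ in Theorem~\ref{thm:leak}, unless
PSPACE${}={}$NEXPTIME. For Theorem~\ref{thm:sketch} we need no such
assumption.

\begin{proposition}\label{prop:precision}
Let $n=m\ge2$ and $\eps=2^{-m}$. For the list transducer of width $m$, which
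has $O(m)$ states, every deterministic automaton with the approximation
guarantee of Theorem~\ref{thm:sketch} has at least
$2^{1/(2\eps)}=2^{2^{m-1}}$ states. In particular, this holds for every
deterministic automaton that counts exactly up to $2^n$.
\end{proposition}

\begin{proof}
Let $k=2^{m-1}$. Take lists of two different $k$-element sets
$X,X'\subseteq\{0,1\}^m$, and append $\$y$ for some $y\in X\setminus X'$. The
two counts are $k-1$ and $k$. Since $k/(k-1)>1+1/k\ge2^{1/k}=2^{2\eps}$, the
estimates must differ. So the two lists lead to different states, and there
are at least $\binom{2k}{k}\ge2^k$ states.
\end{proof}

\section{Applications in Security}\label{sec:apps}

\subsection{Deniability and Declassification}

The quantitative hyperproperties of~\cite{FHT} have the form
\[
\forall\pi_1\dots\forall\pi_r.\;\varphi\to(\#\pi:X.\ \psi\ \lhd\ k).
\]
For every tuple of paths that satisfies $\varphi$, one counts the distinct
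$X$-projections of the paths $\pi$ that satisfy $\psi$, and compares the count
with $k$. Upper bounds express limits on leakage, and $\varphi$ and $\psi$ can
carry temporal side conditions such as a declassification policy. Lower bounds
express \emph{deniability}: every observation must be explained by at least
$k$ different inputs.

\begin{corollary}
Fix $r$ and quantifier-free formulas $\varphi$ and $\psi$, and let $\lhd$ be
$\le$ or $\ge$. There is a deterministic algorithm, running in space
polynomial in $|K|$, $\log k$ and $1/\eps$, that accepts if $K$ satisfies the
property with the bound $k\ge1$. It rejects if $K$ violates the property even
with the relaxed bound, which is $2^{\eps}k$ for $\le$ and $2^{-\eps}k$
for~$\ge$.
\end{corollary}

\begin{proof}
Let $\Sigma=S^r$, and let $M$ accept the tuples of paths of $K$ that satisfy
$\varphi$. Let $A$ read such a tuple, guess a path $\pi$ of $K$ together with
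an accepting run of a B\"uchi automaton for $\psi$, and write the
$X$-projection of $\pi$. Both automata have size polynomial in $|K|$. If the
language of $M$ is empty, accept. Otherwise apply Theorem~\ref{thm:extrema}
with $n=\lceil\log k\rceil+2$ and precision $\eps/2$. For $\le$, accept iff
the estimated maximum is at most $2^{\eps/2}k$. For $\ge$, accept iff the
estimated minimum is at least $2^{-\eps/2}k$.
\end{proof}

\subsection{Adaptive Attackers}

The conjuncts $\pi_i=_I\pi_0$ in $\QIF$ describe an attacker who fixes the
public input in advance. An adaptive attacker~\cite{KB,Mestel} may instead
react to the outputs. Let $K$ be input-enabled. A \emph{strategy} is a map
$\zeta:\Gamma^*\to\Sigma$. A word $v\in\Gamma^\omega$ is an \emph{outcome} of
$\zeta$ from $P\subseteq S$ if some run of $A_K$ from $P$ writes $v$ and reads
$\zeta(v[0,t))$ at each position $t$. Let $V(P)$ be the supremum, over all
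strategies, of the number of outcomes from $P$, and put
$\ALeak(K)=\log V(\{s_0\})$. Fixed inputs are special strategies, so
$\ALeak(K)\ge\Leak(K)$.

The hardness in Theorem~\ref{thm:exact} comes from the requirement that all
paths share one input. Against the stronger attacker, polynomial space
suffices even for the exact problem.

\begin{theorem}\label{thm:adaptive}
Given an input-enabled $K$ and $n$ in unary, it is PSPACE-complete to decide
whether $\ALeak(K)\le n$.
\end{theorem}

\begin{proof}
Consider the following nondeterministic procedure on a nonempty set $P$ and an
integer $k\ge1$. If $k=1$, it returns. Otherwise it guesses $a\in\Sigma$ and
integers $k_o\ge0$ for $o\in\Gamma$, with sum $k$, such that $k_o=0$ whenever
$\post(P,a,o)=\emptyset$. It then calls itself on $(\post(P,a,o),k_o)$ for
each $o$ with $k_o>0$.

Some execution terminates iff $V(P)\ge k$. For one direction we use induction
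on a terminating execution. We have $V(P)\ge1$ because $K$ is input-enabled.
For $k>1$, play $a$ and, on seeing $o$, continue with the strategy obtained
from the call for $o$, or arbitrarily if $k_o=0$. For the other direction,
take $k$ outcomes of a strategy, and use induction on a length at which their
prefixes are distinct. For $k>1$, let $a$ be the first move of the strategy
and $k_o$ the number of these outcomes that begin with $o$. Deleting this
first letter gives $k_o$ outcomes of one strategy from $\post(P,a,o)$, and
they are distinguished by shorter prefixes.

We make a call with the largest $k_o$ last and execute it as a tail call.
Every other call has $k_o\le k/2$. Starting from $(\{s_0\},2^n+1)$, the stack
thus holds $O(n)$ frames of polynomial size. Membership in PSPACE follows from
Savitch's theorem and closure under complement. Hardness follows from
Theorem~\ref{thm:gap}, because the systems in its proof satisfy
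$\ALeak(K)=\Leak(K)$, as shown at the end of Appendix~\ref{app:gap}.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

We have determined the cost of checking the leakage formula of HyperCTL on
explicit Kripke structures. The exact problem is coNEXPTIME-complete, because
the outputs that share a public input can jointly store a table of exponential
size. Reading this table requires exponentially fine precision. For an error
of $\eps$ bits, it is enough to keep a number of weighted sets of states that
is polynomial in $|K|$, $n$ and $1/\eps$, however long the system runs.

The dependence on the precision is not settled: Theorem~\ref{thm:sketch} uses
a number of bits that is quadratic in $1/\eps$, and
Proposition~\ref{prop:precision} gives a linear lower bound. Our proofs also
rely on synchronous observations. If the attacker cannot see the passage of
time, equal outputs may be produced at different speeds, and
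identity~\eqref{eq:step} fails. We do not know whether the leakage can still
be approximated in polynomial space in that case. The same question arises for
probabilistic systems and for other measures of entropy.

\appendix

\section{Encoding Transducers as Deterministic Systems}\label{app:binary}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
Add a fresh initial state that has the outgoing transitions of all states in
$Q_0$, and make it the only initial state. Add a sink $\bot$ with transitions
$(q,a,0,\bot)$ for all letters $a$ and all states $q$, including $\bot$. Make
all states accepting. Every signal of $u$ is an output of the new transducer
on $u$, and every output with finitely many nonzero letters is a signal. If
some output has infinitely many nonzero letters, then $u$ has infinitely many
signals. So $c(u)$ equals the number of signals of $u$.

Let $b\ge1$ be least such that $2^b\ge|\Sigma|,|\Gamma|,|\Delta|$ for the new
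transducer. Fix a surjection $\{0,1\}^b\to\Sigma$ and an injection
$\Gamma\to\{0,1\}^b$ that maps $0$ to $0^b$. For each $q$ and $a$, fix a
surjection from $\{0,1\}^b$ onto the nonempty set of transitions from $q$ that
read $a$.

The system $K$ simulates one transition in a round of $2b$ steps. In the first
$b$ steps it writes $0$ and records the values of $\mathsf{pub}$ and
$\mathsf{sec}$. The public bits select a letter $a$, and the secret bits select
a transition $(q,a,o,q')$ from the current state $q$. In the last $b$ steps,
$K$ ignores its inputs and writes the code of $o$. The next round starts in
$q'$. A state of $K$ consists of $q$, the position in the round, the recorded
bits and its own label, so there are $O(|Q|\,b\,4^b)$ states.

Each stream of public bits decodes to a word $u\in\Sigma^\omega$, and every
$u$ arises in this way. The outputs of $K$ on the stream are in bijection with
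the outputs of the new transducer on $u$.
\end{proof}

\section{Hardness of Approximation}\label{app:gap}

We first produce automata of which either all or only a few accept a common
word. A gap of this kind is known from~\cite{CFLS}. We give a direct argument,
using the fingerprinting technique of Lipton~\cite{Lipton} and
Condon~\cite{Condon}. We then turn the number of automata into a number of
leaked bits.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We reduce from corridor tiling, which is PSPACE-complete~\cite{Tilings}. An
instance gives a set of square tiles with coloured sides, colour sequences of
equal length for the bottom and top border, and a colour for the left and
right border. It asks whether a rectangle of some height with these borders
can be tiled so that adjacent colours match. Let $z$ be the size of the
instance, which we may assume to be sufficiently large. It bounds the width
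and the number of colours, so the colour sequence along a row can be read as a
number below $z^z\le2^{z^2}$.

Let $m=z^3$, and let $p_0,\dots,p_{m-1}$ be the first $m$ primes, all of which
are $O(m\log m)$. The deterministic automaton $D_i$ reads a rectangle of tiles
row by row. It checks the row lengths, the side borders and the horizontal
matches exactly. It checks the vertical matches, including those with the
bottom and top border, only modulo $p_i$. For this it keeps three residues:
those of the top of the previous row, and of the bottom and the top of the
current row. So $D_i$ has polynomial size. A tiling is accepted by all $D_i$.
If there is no tiling, every word that passes the exact checks has a vertical
mismatch between two numbers below $2^{z^2}$. Their difference has at most
$z^2$ prime divisors, so the word is accepted by at most $z^2$ of the automata.

We build a transducer with $\Gamma=\{0,1\}$, whose input letters are the tiles
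and the numbers $0,\dots,m-1$. Its states are those of the disjoint union of
the $D_i$, together with a state without outgoing transitions in which runs
stop. It may start in the initial state of any $D_i$. On tiles it follows
$D_i$. On a number $r$, it has transitions only from accepting states of $D_i$
with $i\ge r$:
\begin{itemize}
\item if $i>r$, it returns to the initial state of $D_i$;
\item if $i=r$, it moves to the initial state of any $D_j$ with $j<r$, or it
  writes $1$ and stops.
\end{itemize}
All other outputs are $0$.

An input splits into rounds $w_tr_t$, each consisting of a word of tiles and a
number, possibly followed by an infinite word of tiles. Let $X_t$ be the set
of indices $i$ such that some run is in the initial state of $D_i$ when round
$t$ begins. Let $Y_t$ contain those $i\in X_t$ for which $D_i$ accepts $w_t$.
Call the round \emph{active} if $r_t\in Y_t$. The signals are $0^\omega$ and
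one signal for each active round. The set $X_{t+1}$ consists of the elements
of $Y_t$ above $r_t$ and, if the round is active, of all indices below $r_t$.
With $\nu(X)=\sum_{i\in X}2^i$ we obtain
\[
\nu(Y_{t+1})\;\le\;\nu(X_{t+1})\;\le\;\nu(Y_t),
\]
and the second inequality is strict for active rounds. Hence the sets $Y_t$ of
the active rounds are nonempty and pairwise different. In particular, there
are at most $2^m$ signals.

If there is a tiling, use it as $w_t$ in every round, and let $r_t=\min X_t$
as long as $X_t\ne\emptyset$. Then $\nu(X_t)$ counts down from $2^m-1$ to $0$
in steps of one, and there are $2^m$ signals. If there is no tiling, then
$|Y_t|\le z^2$ for all inputs and all $t$, so there are at most $(m+1)^{z^2}$
signals.

Let $K$ be the system given by Lemma~\ref{lem:binary}, and let $n=m-1$. In the
first case $\Leak(K)=n+1$. In the second case
$\Leak(K)\le z^2\log(z^3+1)\le n/\sqrt z$. Since $|K|\le z^{\kappa}$ for a
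constant $\kappa$, the theorem holds with $\gamma=1/(2\kappa)$.
\end{proof}

We finally verify that $\ALeak(K)=\Leak(K)$ for these systems. Every signal
contains at most one $1$. Hence a nonzero output of $K$ is determined by the
position of its first $1$, whatever the input is. Given a strategy $\zeta$,
let $u$ be the input that $\zeta$ plays against $0^\omega$. An outcome of
$\zeta$ whose first $1$ is at position $t$ comes from a run that reads $u$ up
to and including position $t$. As $K$ is input-enabled, this part of the run
can be continued along $u$, and the resulting output is the same word. If
$0^\omega$ is an outcome, it is an output on $u$ by the definition of $u$. So
$\zeta$ has at most $c(u)$ outcomes.

\end{document}
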